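# A $(1-1/e+\Omega(k^{-6/7}))$-Approximation Algorithm for Cardinality-Constrained $k$-Polymatroid Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-polymatroid is an integer-valued monotone submodular function that vanishes on the empty set and is at most $k$ on singletons. Choosing $w$ elements of maximum value in a $k$-polymatroid generalizes the maximum $k$-cover problem. In the worst case, the greedy algorithm obtains a $1-1/e+\Theta(1/k)$ fraction of the optimum. For every fixed $k$, we give a randomized polynomial-time algorithm that uses only a value oracle and obtains a $1-1/e+\Omega(k^{-6/7})$ fraction. It performs local search on solutions that mix large and very small fractional weights. The analysis shows that integrality alone forces local dependencies between elements, which bounded exchanges can exploit.

## 1 Introduction

An instance of $k$-polymatroid maximization consists of a set $V$ of $n$ elements, a budget $w\le n$, and a value oracle for a monotone submodular function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$ and $f(\{v\})\le k$ for all $v$. The goal is to choose at most $w$ elements of maximum value. If the elements are sets of size at most $k$ and $f$ measures their union, this is maximum $k$-cover. If they are subspaces of dimension at most $k$, we can take $f$ to be the dimension of their span. Sums of $k$ matroid rank functions are another example.

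The greedy algorithm obtains a $1-1/e$ fraction of the optimum [13]. When $k$ is unbounded, a better constant requires superpolynomially many queries [12], and is NP-hard to achieve for explicit set systems [8]. For bounded $k$ one can do better. We call the excess of a guarantee over $1-1/e$ its *advantage*.

Greedy has an advantage of order $1/k$, because its increments are integers. For maximum $k$-cover, Caragiannis [6] analyzed refinements of greedy based on set packing, and Caragiannis and Monaco [7] used local improvements to obtain $5/6$ of the optimum when $k=3$. Badanidiyuru, Kleinberg and Lee [1] also studied greedy on small sets. Bhore, Chan and Manurangsi [3] obtained a constant advantage for a wider family of set systems, using linear programming. For polymatroids, Wolsey [14] used bounded integer marginals in the related covering problem, and Lee, Sviridenko and Vondrák [11] gave a local search approximation scheme for matroid matching, which corresponds to $k=2$. We know of no published algorithm for $k$-polymatroids whose advantage has larger order than $1/k$.

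We show that the order $1/k$ can be beaten by a power of $k$. Our randomized algorithm has advantage $\Omega(k^{-6/7})$ and runs in time $n^{k^{O(1)}}$. The bound on singletons can even be replaced by the weaker assumption that the optimum is at most $kw$. A similar step beyond the reciprocal of the degree was taken for constraint satisfaction by Barak et al. [2]. There the local structure is part of the input. Here we have only an oracle, and much of the work is to prove that such structure exists. The result is asymptotic: it does not improve [7] for $k=3$, and we do not determine the optimal exponent.

Our potential function adapts the non-oblivious potential of Filmus and Ward [9], and we use the concavity of the multilinear extension along nonnegative directions [5]. One step is in the spirit of linearity testing [4]. The new ingredients are the use of two weight classes and the structure theorem in Section 4.3.

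Section 2 explains the limit of greedy and the idea for passing it. Section 3 describes the algorithm. Section 4 states and proves the main theorem.

## 2 Limitations of the Greedy Algorithm

The first example of [7] extends to every $k$. Let $w$ be divisible by $k!$, and take a grid with $k$ rows and $w$ columns. The columns form an optimal cover. Cut the first row into additional sets of size $k$, the second into sets of size $k-1$, and so on. Greedy may choose these sets row by row. It exhausts its budget at a set size $q$ with $\sum_{i=q}^k1/i=1+O(1/k)$, so $q=k/e+O(1)$. Its advantage is $O(1/k)$.

Here is an informal account of our approach. We keep part of the solution as a collection of very light entries, with repetitions allowed. At a local optimum, these entries all have almost the same marginal value. Replacing some of them by copies of others therefore costs nothing to first order. When inserting an optimal element, we can remove light entries that overlap it, and so raise its marginal value.

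There are two obstacles. First, the overlap could be spread thinly over all light entries. We show that integrality prevents this unless we already have a good solution. Second, the removed entries could overlap one another, making their removal expensive. We show that in this case one removal helps many optimal elements, which can share its cost.

We need one fact about Poisson variables. Let $S$ be a random multiset in which the members of a finite set $Q$ have independent Poisson multiplicities of mean $p$. Write $D_jF(S)=F(S+j)-F(S)$.

**Theorem 1 (see Last and Penrose [10]).** *Every bounded complex-valued function $F$ satisfies*

$$\operatorname{Var}F(S)=\sum_{d\ge1}\frac{p^d}{d!}\sum_{j_1,\dots,j_d\in Q}\bigl|\mathbb E\,D_{j_1}\cdots D_{j_d}F(S)\bigr|^2 .$$

## 3 The Algorithm

Let $\mathrm{OPT}\le kw$ be the optimal value. By increasing $k$ if necessary, we assume that $k$ exceeds a large absolute constant. If $w\le k^{40}$, the algorithm enumerates all solutions. Otherwise, it tries each value of $\mathrm{OPT}$ in $\{1,\dots,kw\}$ and returns the best solution found (the empty set if there is none). For each value it multiplies $f$ by $\lceil kw/\mathrm{OPT}\rceil$, so we may assume $kw\le\mathrm{OPT}\le2kw$.

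Write $f(A\mid B)=f(A\cup B)-f(B)$, and set

$$\sigma=k^{1/7},\quad\delta=\frac{\sigma}{20k},\quad m=wk^{-0.41},\quad\ell=\lceil20\ln k\rceil,\quad\rho=\frac1{2\ell},\quad\varepsilon=k^{-10},\quad\eta=k^{-20}.$$

For the current solution $T$, initially empty, let

$$g=f(\,\cdot\mid T),\qquad\lambda=\frac{\mathrm{OPT}-f(T)}w,\qquad b(z)=\lambda w\bigl(1-e^{-(1+\delta)z/w}\bigr).$$

A set $Z$ is *good* if $|Z|\le w/2$ and $g(Z)>b(|Z|)$. The algorithm has three steps. The states and samples in step B are defined below.

**A.** If $|T|\ge w/2$ or $f(T)\ge\frac23\mathrm{OPT}$, go to step C. If some element $v$ has $g(v)>\lambda+\sigma$, add it to $T$ and repeat step A.

**B.** Compute a locally optimal state. Make up to $w^3$ trials, each choosing a uniformly random multiple $t$ of $1/k$ in $[0,\ell]$ and drawing a sample $R_t$. Add the first good sample to $T$ and return to step A. If none is good, abandon this value of $\mathrm{OPT}$.

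**C.** Complete $T$ greedily to $w$ elements.

In step B we have $k/3\le\lambda\le2k$, and all marginal values of $g$ are at most $\lambda+\sigma\le3k$.

A *state* is a pair of lists of elements, with repetitions allowed. The entries of the first list $P$ are *heavy*, and those of the second list $Q$ are *light*. The lists have masses $m_P=\rho|P|$ and $m_Q=\varepsilon|Q|$. The sample $R_{t,t'}$ contains each heavy entry with probability $\rho t$, and each light entry with a Poisson multiplicity of mean $\varepsilon t'$, all independently. The function $g$ ignores repetitions. Put $R_t=R_{t,t}$ and $G(t)=\mathbb E\,g(R_t)$. Let $\pi$ be the probability density on $[0,\ell]$ proportional to $e^{-t}$, and define

$$\Phi=\int_0^\ell\pi(t)\frac{G(t)}t\,dt,\qquad\Psi=\Phi-\frac\eta2(m_P-m)^2-\frac\eta2(m_Q-m)^2 .$$

A *local change* inserts or deletes at most $k^{13}$ entries in total. A state is *locally optimal* if no local change increases $\Psi$ by more than $\eta$.

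To compute one, start with both masses within $1$ of $m$. Estimate $\Psi$ to within $\eta/10$, and make local changes while some estimated increase exceeds $\eta/2$. Initially $\Psi\ge-1$, and always $G(t)/t\le3k(m_P+m_Q)$. Hence the number of changes and the list lengths are polynomial in $k$ and $w$. The same bound allows us to ignore inverse-polynomially small values of $t$, after which sampling and Chebyshev's inequality give the estimates. The whole algorithm takes time $n^{k^{O(1)}}$, with all estimates correct with probability at least $0.99$.

## 4 Analysis of the Algorithm

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer, and let $f$ be an integer-valued monotone submodular function with $f(\emptyset)=0$ and $\mathrm{OPT}=\max_{|S|\le w}f(S)\le kw$. A randomized algorithm using $n^{k^{O(1)}}$ time and value queries finds, with probability at least $0.9$, a set of at most $w$ elements with value at least*

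$$\bigl(1-1/e+c\,k^{-6/7}\bigr)\,\mathrm{OPT}.$$

Consider the run with the correct value of $\mathrm{OPT}$. Every singleton added in step A is good. Adding a good set $Z$ multiplies $\mathrm{OPT}-f(T)$ by at most $e^{-(1+\delta)|Z|/w}$, and a greedy step multiplies it by at most $e^{-1/w}$. If step B never fails, the output is therefore feasible and has value at least $\min\{2/3,\ 1-e^{-1-\delta/2}\}\,\mathrm{OPT}$. This is the required bound.

It remains to show that step B succeeds with high probability. Section 4.1 proves this when a certain price is high (Lemma 2). Sections 4.2–4.4 prove that it is always high (Lemma 10).

Fix a locally optimal state and an optimal solution $O$ with $|O|=w$. Then $g(O)\ge\lambda w$. Let $M=m_P+m_Q$. The symbol $\overline{\mathbb E}$ denotes an expectation in which the level $t$ is also random, with density $\pi$. All implicit constants are absolute.

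### 4.1 The Easy Case

Define the *prices* $\alpha=\eta(m_P-m)$ and $\beta=\eta(m_Q-m)$, and put

$$\mu(v)=\overline{\mathbb E}\,g(v\mid R_t),\qquad\bar\lambda=\lambda-\overline{\mathbb E}\,g(R_t)/w .$$

**Lemma 1.** *The following hold.*

*(a) $\mu(v)\le\min\{\alpha,\beta\}+O(k^{-8})$ for $v\in V$, and $\mu(j)=\beta+O(k^{-8})$ for $j\in Q$.*

*(b) Both masses equal $m+O(k^{21})$.*

*(c) $\int\pi G'\ge\alpha m_P+\beta m_Q-m$.*

*(d) $\alpha,\beta\ge\bar\lambda-1$.*

*Proof.* Inserting $v$ as a heavy entry increases $\Phi$ by $\rho\mu(v)$. Inserting or deleting a light entry $v$ changes it by $\pm\varepsilon(\mu(v)+O(\varepsilon\ell k))$. Deleting a heavy entry $i$ decreases it by $\rho\,\overline{\mathbb E}\,g(i\mid R_t^{-i})$, where $R_t^{-i}$ is sampled without that entry. The penalty changes by $\pm\rho\alpha+O(\eta)$ for a heavy entry and by $\pm\varepsilon\beta+O(\eta)$ for a light one. Local optimality gives (a), and also $\overline{\mathbb E}\,g(i\mid R_t^{-i})\ge\alpha-O(k^{-8})$.

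By (a), both prices are at least $-1$. Since $m>k^{39}$, both lists are nonempty. The deletion inequalities then bound the prices by $4k$, which proves (b). They also give (c), because

$$G'(t)=\rho\sum_{i\in P}\mathbb E\,g(i\mid R_t^{-i})+\varepsilon\sum_{j\in Q}\mathbb E\,g(j\mid R_t).$$

Finally, submodularity gives

$$\sum_{v\in O}\mathbb E\,g(v\mid R_t)\ge\lambda w-G(t).\tag{1}$$

Averaging over $t$ and using (a) proves (d). □

**Lemma 2.** *If $\max\{\alpha,\beta\}\ge\bar\lambda+\sigma$, then step B fails with probability at most $e^{-w}$.*

*Proof.* Lemma 1 gives $\int\pi G'\ge M\bar\lambda+m\sigma/2$. Equivalently,

$$\int\pi\,(G'+MG/w)\ge M\lambda+m\sigma/2 .$$

The function $G_0(t)=b(Mt)$ satisfies $G_0'+MG_0/w\le(1+\delta)M\lambda\le M\lambda+0.3\,m\sigma$. Subtract, and integrate by parts using $\pi'=-\pi$:

$$\pi(\ell)\,(G-G_0)(\ell)+(1+M/w)\int\pi\,(G-G_0)\ge m\sigma/5 .$$

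Thus $G-G_0\ge m\sigma/10$ somewhere. This function is $3kM$-Lipschitz, so it is at least $2$ at some multiple $t$ of $1/k$ in $[0,\ell]$.

For this $t$, count $|R_t|$ with multiplicity and put $Y=g(R_t)-b(|R_t|)$. Concavity of $b$ gives $\mathbb EY\ge2$. We have $Y\le3k|R_t|$ and $\mathbb E|R_t|\le M\ell=o(w)$. By a Chernoff bound, the event $|R_t|>w/2$ contributes less than $1$ to $\mathbb EY$. Hence $|R_t|\le w/2$ and $Y>0$ with probability at least $1/(2kw)$. Since $b$ is increasing, such a sample is good. Each trial therefore succeeds with probability at least $w^{-2}$. □

### 4.2 Flat States

Call the state *flat* if $\alpha,\beta<\bar\lambda+\sigma$. From now on we assume that it is flat and work towards a contradiction. We write $x\lesssim y$ if $x\le(\ln k)^{O(1)}y$. Set

$$K=\lambda m/w=\Theta(k^{0.59}),\qquad\Delta=k^{0.18}.$$

Then $\sigma\le\Delta$ and $Km=O(\Delta w)$. Also $\lambda-\bar\lambda=O(K)$, because $G(t)\le3kMt$.

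Give the elements of $O$ independent uniform labels in $[0,1]$, and let $O_s$ consist of those with label at most $s$. For $v\in O$, define

$$\nu(v)=\overline{\mathbb E}\,g\bigl(v\mid R_t\cup(O_{1/2}-v)\bigr),\qquad\operatorname{slack}(v)=\alpha+1-\nu(v).$$

The slack is nonnegative, since $\nu(v)\le\mu(v)$. For fixed $t$, the function $y(s)=\mathbb E\,g(R_t\cup O_s)$ is concave, so $y'(1/2)\ge2(y(1)-y(0))-y'(0)$. Averaging over $t$ gives $\sum_O\nu(v)\ge2\bar\lambda w-\sum_O\mu(v)$. By Lemma 1(a) and flatness,

$$\sum_{v\in O}\operatorname{slack}(v)=O(\sigma w).\tag{2}$$

The *overlap* of $v$ with $S$ given $B$ is the nonnegative integer

$$I(v,S\mid B)=g(v\mid B)-g(v\mid B\cup S).$$

For a light entry $j$, let

$$H_v(j)=\overline{\mathbb E}\,[\,t\,I(v,j\mid R_t)\,],\qquad A_v(j)=\overline{\mathbb E}\,\bigl[\,t\,I\bigl(v,j\mid R_t\cup(O_{1/2}-v)\bigr)\bigr].$$

For functions on $Q$, write $\langle u,u'\rangle=\varepsilon\sum_ju(j)u'(j)$ and $(Hu)(j)=\langle H_j,u\rangle$. The *mass* of $J\subseteq Q$ is $\|J\|=\varepsilon|J|$.

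A *tilt* is a function $u:Q\to[0,1]$. It acts by multiplying the Poisson mean of each light entry $j$ by $1-u(j)$. We denote the resulting quantities by $\Phi^u$, $\mu^u$ and so on. Both $\mu^u$ and $\nu^u$ are nondecreasing in $u$. Differentiating the Poisson probabilities gives

$$\frac d{dz}\Phi^{zu}=-\langle\mu^{zu},u\rangle,\qquad\frac d{dz}\mu^{zu}(v)=\langle H_v^{zu},u\rangle,\qquad\frac d{dz}\nu^{zu}(v)=\langle A_v^{zu},u\rangle.\tag{3}$$

A tilt is *local* if its support has mass at most $k^2$. A local tilt is *gentle* if $u\le1/\ell$ and $\langle u,u\rangle\le1/\ell^3$.

**Lemma 3.** *Let $v\in V$ and $d_v=1+\lambda+\sigma-\mu(v)$.*

*(a) If $u\le z\le1/2$, then $\mu^u(v)-\mu(v)=O(z\ell d_v)$. Moreover, $\langle H_v,1\rangle=O(\ell d_v)$.*

*(b) If $u$ is gentle, then*

$$\tfrac13\langle H_v,u\rangle-k^{-10}\le\mu^u(v)-\mu(v)\le3\langle H_v,u\rangle+k^{-10}.$$

*For $v\in O$, both parts also hold with $\nu,A$ in place of $\mu,H$.*

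*Proof.* (a) Let $d(t)=\lambda+\sigma-\mathbb E\,g(v\mid R_t)\in[0,3k]$. The tilted sample at level $t$ can be coupled to contain $R_{(1-z)t}$. Thus $\mu^u(v)-\mu(v)\le\int\pi(t)\,[d(t)-d((1-z)t)]\,dt$. A substitution gives

$$\int_0^\ell\pi(t)\,d((1-z)t)\,dt\ge e^{-z\ell}\int_0^{(1-z)\ell}\pi(t)\,d(t)\,dt .$$

The difference is therefore at most $z\ell\int\pi d+O(z\ell ke^{-\ell/2})=O(z\ell d_v)$. Taking $u\equiv z\to0$ in (3) gives the second assertion.

(b) At a fixed level $t$, let $L$ be the likelihood ratio of the tilted sample to the original one. For $q=\pm\ell$,

$$\mathbb EL^q=\exp\Bigl(\varepsilon t\sum_j\bigl[(1-u(j))^q-1+q\,u(j)\bigr]\Bigr)\le\exp\bigl(O(t\ell^2\langle u,u\rangle)\bigr)=O(1).$$

Hence the event $L\notin[1/e,e]$ has probability $O(e^{-\ell})$ under both distributions. Overlaps lie in $[0,3k]$, so

$$H_v(j)/3-k^{-17}\le H_v^u(j)\le3H_v(j)+k^{-17}.$$

Apply this to the gentle tilts $zu$, $0\le z\le1$, and integrate (3). The proofs for $\nu$ and $A$ are identical. □

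For a light entry $j$, Lemma 1 gives $d_j=O(K)$. For $v\in O$, the corresponding quantity for $\nu$ is $O(K+\operatorname{slack}(v))$.

**Lemma 4.** *Let $u$ be a local tilt. For every $X\subseteq O$ with $|X|\le k$,*

$$\rho\sum_{v\in X}\bigl(\nu^u(v)-\alpha\bigr)\le\langle u,\mu^u-\mu\rangle+1.\tag{4}$$

*The same bound holds for $\rho(\mu^u(v)-\alpha)$, for any single $v\in V$. If $u$ is gentle, the right side is at most $3\langle u,Hu\rangle+2$.*

*Proof.* Insert the elements of $X$ as heavy entries, and delete each light entry $j$ independently with probability $u(j)$. The support of $u$ has at most $k^{12}$ entries, so every outcome is a local change. The expected increase in the penalty is at most $\rho|X|\alpha-\beta\langle u,1\rangle+\eta k^4$.

The probability that $j$ appears in the resulting sample differs from its probability under the tilt by at most $(\varepsilon t)^2$. We may therefore compute the expected new value of $\Phi$ using the tilt, with error $O(k^{13}\varepsilon^2\ell)$.

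By (3) and monotonicity, the tilt decreases $\Phi$ by at most $\langle u,\mu^u\rangle$. The inserted entries contribute a random set $X'\subseteq X$ of density $\rho t\le1/2$, and $g(X'\mid R)\ge\sum_{v\in X'}g(v\mid R\cup(X'-v))$ for every $R$. They therefore increase $\Phi$ by at least $\rho\sum_X\nu^u(v)$. A single inserted element $v$ increases it by exactly $\rho\mu^u(v)$.

Local optimality and $\mu(j)=\beta+O(k^{-8})$ now give the first two assertions. The last follows from Lemma 3(b). □

### 4.3 The Consequences of Integrality

We show that many optimal elements have substantial overlap with a bounded set of light entries. Let $W(s,t,t')=\mathbb E\,g(O_s\cup R_{t,t'})$. By submodularity, $W$ is concave in each variable.

**Lemma 5.** *For $s\in[0,1]$ and $t,t'\in[0,10]$,*

$$W(s,t,t')=s\lambda w+(1-s)Kw(t+t')+O(\Delta w).$$

*Proof.* Count $|R|$ with multiplicity. The quantity $(\lambda+\sigma)|R|-g(R)$ is nonnegative and nondecreasing in $R$. Its expectation at level $t$ has derivative $(\lambda+\sigma)M-G'(t)\ge0$. By Lemma 1, the $\pi$-average of this derivative is $O(Km)$. Since $\pi\ge e^{-10}$ on $[0,10]$, the expectation at level $10$ is $O(Km)$. By monotonicity this also holds for all $t,t'\le10$, which proves the case $s=0$. Concavity in $s$ and $W(1,t,t')\ge\lambda w$ give the lower bound for every $s$.

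By flatness, the difference between the two sides of (1) has $\pi$-average $O(\sigma w)$. It is therefore $O(\sigma w)$ at some $t_0\in[4,5]$. There,

$$W(s,t_0,t_0)\le G(t_0)+s\sum_{v\in O}\mathbb E\,g(v\mid R_{t_0})\le(1-s)G(t_0)+s\lambda w+O(\sigma w).$$

A concave function on $[0,10]$ that is at least $-a$ everywhere, and at most $a$ at $t_0$, is $O(a)$ everywhere. Apply this to the error in the claimed formula, first in $t'$ and then in $t$. □

Let $v$ be uniform in $O$. Concavity and Lemma 5 give the derivative estimates

$$\mathbb E\,g\bigl(v\mid(O_s-v)\cup R_{t,t'}\bigr)=\frac{\partial_sW}w=\lambda-K(t+t')+O(\Delta)\qquad\bigl(\tfrac18\le s\le\tfrac78\bigr),\tag{5}$$

$$\partial_{t'}W=(1-s)Kw+O(\Delta w)\qquad(1\le t'\le3).\tag{6}$$

The next inequality converts these estimates into information about individual overlaps. Define $D(Y\mid B)=\sum_{v\in Y}g(v\mid B)-g(Y\mid B)$. This is nonnegative and nondecreasing in $Y$.

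**Lemma 6.** *For any sets $B,Y,S_1,\dots,S_N$, with $S=\bigcup_iS_i$,*

$$\sum_{v\in Y}\Bigl(\sum_iI(v,S_i\mid B)-I(v,S\mid B)\Bigr)_+\le\sum_ig(S_i\mid B)-g(S\mid B)+D(Y\mid B\cup S)+(N-1)D(Y\mid B).$$

*Proof.* Let $Y'$ consist of the elements with a positive term on the left. For every set $C$,

$$g(C\mid B\cup Y')=g(C\mid B)-\sum_{v\in Y'}I(v,C\mid B)-D(Y'\mid B\cup C)+D(Y'\mid B).$$

Substitute this into $g(S\mid B\cup Y')\le\sum_ig(S_i\mid B\cup Y')$. Drop the nonnegative terms $D(Y'\mid B\cup S_i)$, and enlarge $Y'$ to $Y$ in the remaining terms $D$. □

Now set $r=k^{-0.19}$ and $N=\lceil\ell^2rK\rceil$, so that $k^{0.4}\le N\lesssim k^{0.4}$. Let $S_1,\dots,S_N$ be independent copies of $R_{0,r/N}$. Their multiset union $S$ is distributed as $R_{0,r}$.

**Lemma 7.** *There is a set $O'\subseteq O$ with $|O'|\gtrsim w$ such that every $v\in O'$ has $\operatorname{slack}(v)\lesssim\sigma$ and the following property. There are a nondecreasing function $\psi$ and an integer-valued function $U$ on multisets of light entries, both with values in $[0,3k]$, such that*

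*(a) $\mathbb E\,D_j\psi(S)\le e^2A_v(j)$ for all $j\in Q$;*

*(b) $1\lesssim\mathbb E\,U(S_1)\le1/2$;*

*(c) $\mathbb E\,\bigl|\psi(S)-\sum_iU(S_i)\bigr|\lesssim k^{-0.01}\sqrt N$.*

*Proof.* Let $v$ be uniform in $O$. A *background* is a random set $(O_s-v)\cup R_{t,t'}$, with $s\in[1/4,1/2]$ and $t,t'\in[0,2]$, drawn independently of the $S_i$.

We first show that two backgrounds $B,B'$, independent given $v$, satisfy

$$\mathbb E\,|I(v,S\mid B)-I(v,S\mid B')|=O(\Delta).\tag{7}$$

Write $B=(O_s-v)\cup R_{t,t'}$. Apply Lemma 6 with base $O_s$, with $Y=O_{s+1/4}\setminus O_s$, and with the two sets $R_{t,t'}$ and $S$. By Lemma 5 and (5), the right side has expectation $O(\Delta w)$. The left side has expectation

$$\frac w4\,\mathbb E\bigl(I(v,S\mid O_s-v)-I(v,S\mid B)\bigr)_+ .$$

Both overlaps have mean $rK+O(\Delta)$ by (5). Their expected absolute difference is therefore $O(\Delta)$.

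Next, enlarge $O_s$ to its union with the subset of $O$ drawn for $B'$. The union has density at most $3/4$. Each of the two marginal values defining $I(v,S\mid O_s-v)$ can only decrease, and by (5) its expected decrease is $O(\Delta)$. The same two steps applied to $B'$ lead to the same overlap. This proves (7).

Now choose $B$ with $t=0$, with $s$ uniform in $[1/4,1/2]$, and with $t'$ uniform in $[1,2]$. Put $s_0=r/\sqrt N$. Apply Lemma 6 with base $B_0=O_s\cup R_{0,t'}$, with $Y=O_{s+s_0}\setminus O_s$, and with the sets $S_1,\dots,S_N$. For fixed $s,t'$, concavity gives

$$\mathbb E\Bigl[\sum_ig(S_i\mid B_0)-g(S\mid B_0)\Bigr]\le r\bigl(\partial_{t'}W(s,0,t')-\partial_{t'}W(s,0,t'+r)\bigr),$$

$$\mathbb E\,D(Y\mid B_0)\le s_0\bigl(\partial_sW(s,0,t')-\partial_sW(s+s_0,0,t')\bigr).$$

The second bound, with $t'+r$ for $t'$, also applies to $D(Y\mid B_0\cup S)$. We average these bounds using the identity

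$$\int_a^{a'}\bigl(y(x)-y(x+z)\bigr)\,dx=\int_0^z\bigl(y(a+x)-y(a'+x)\bigr)\,dx.\tag{8}$$

By (6) and (5), their averages are $O(r^2\Delta w)$ and $O(s_0^2\Delta w)$. Dividing the inequality of Lemma 6 by $s_0w$ yields

$$\mathbb E\Bigl(\sum_iI(v,S_i\mid B)-I(v,S\mid B)\Bigr)_+=O(r\Delta\sqrt N).$$

Apply (8) to (5), with $z=r/N$ and with $z=r$. This shows that $\sum_iI(v,S_i\mid B)$ and $I(v,S\mid B)$ both have mean $rK+O(r\Delta)$. Hence the positive part in the last display can be replaced by the absolute value.

Let $B'=(O_{1/2}-v)\cup R_{t,t-r}$ be a fresh background with $t$ uniform in $[1,2]$, and define $\psi_v(S)=\mathbb E_{B'}I(v,S\mid B')$. Together with (7), the preceding estimate gives

$$\mathbb E\,\Bigl|\psi_v(S)-\sum_iI(v,S_i\mid B)\Bigr|=O(r\Delta\sqrt N+\Delta)=O(k^{-0.01}\sqrt N).\tag{9}$$

Property (a) holds because $R_{t,t-r}\cup S$ is distributed as $R_t$, and $t\pi(t)\ge e^{-2}$ on $[1,2]$.

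It remains to select $O'$. Let $x_v=\mathbb E_S\psi_v(S)$. By (9), the average of $x_v$ is at least $rK/2$. Since $t-r\ge(1-r)t$ for $t\ge1$, Lemma 3(a) with $u\equiv r$ gives

$$x_v\le e^2\bigl(\nu^u(v)-\nu(v)\bigr)=O\bigl(r\ell\,(K+\operatorname{slack}(v))\bigr).$$

By (2), elements with slack above $K$ contribute only $O(r\ell\sigma)=o(rK)$ to the average. Thus $\Omega(w/\ell)$ elements satisfy $rK/4\le x_v\le O(\ell rK)$. By Markov's inequality, at least half of them have slack $O(\ell\sigma)$ and conditional error $O(\ell k^{-0.01}\sqrt N)$ in (9). These form $O'$.

For each $v\in O'$, fix an outcome of $B$ whose conditional error is no larger, and set $\psi=\psi_v$ and $U=I(v,\cdot\mid B)$. This gives (c). Finally, $N\,\mathbb EU(S_1)=x_v+o(rK)$, which gives (b). □

**Lemma 8.** *For every $v\in O'$ there are $a_v\gtrsim1$ and $J_v\subseteq Q$ such that $A_v\ge a_v$ on $J_v$ and*

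$$a_v^2\|J_v\|\gtrsim K,\qquad a_v\|J_v\|\gtrsim\sqrt K,\qquad\|J_v\|\lesssim K.$$

*Proof.* Take $\psi$ and $U$ from Lemma 7, and write $U_i=U(S_i)$. With $\mathbf i=\sqrt{-1}$, define

$$\gamma(\theta)=N\bigl(1-|\mathbb E\,e^{\mathbf i\theta U_1}|^2\bigr)=N\,\mathbb E\bigl[1-\cos\theta(U_1-U_2)\bigr].$$

Here we use integrality. Since $U_2$ is a nonnegative integer with mean at most $1/2$, it vanishes with probability at least $1/2$. By symmetry, $\gamma(\theta)\ge N\,\mathbb E[1-\cos\theta U_1]$. Also, every integer $q\ge0$ satisfies

$$\int_0^{\theta_0}\frac{1-\cos\theta q}{\theta^2}\,d\theta\ge\frac{q\theta_0}3\qquad(0<\theta_0\le1).$$

Taking $\theta_0=N^{-1/2}$ gives $\int_0^{\theta_0}\gamma(\theta)\theta^{-2}d\theta\gtrsim\sqrt N$. The range $\theta\le k^{-3}$ contributes at most $1$, because $\gamma(\theta)\le5Nk^2\theta^2$. Some $\theta\in[k^{-3},\theta_0]$ therefore has $\gamma(\theta)\gtrsim\theta\sqrt N$. If $\gamma(\theta)>1$, decrease $\theta$ until $\gamma(\theta)=1$. We obtain $\theta$ and $\gamma=\gamma(\theta)$ with

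$$k^{-3}\le\theta\le N^{-1/2},\qquad\theta\sqrt N\lesssim\gamma\le1.\tag{10}$$

Let $F=e^{\mathbf i\theta\psi(S)}$ and $F'=e^{\mathbf i\theta\sum_iU_i}$. Lemma 7(c) and (10) give

$$\mathbb E|F-F'|^2\le2\theta\,\mathbb E\Bigl|\psi(S)-\sum_iU_i\Bigr|=o(\gamma).$$

Since $\operatorname{Var}F'=1-(1-\gamma/N)^N\le\gamma$, we have $\operatorname{Var}F\le2\gamma$. The map $\Pi F=\sum_i(\mathbb E[F\mid S_i]-\mathbb EF)$ is an orthogonal projection, and

$$\mathbb E|\Pi F'|^2=\gamma(1-\gamma/N)^{N-1}\ge\gamma/e.$$

Consequently $N\operatorname{Var}\mathbb E[F\mid S_1]=\mathbb E|\Pi F|^2\ge\gamma/3$.

Apply Theorem 1 to $F$, as a function of $S$, and to $\mathbb E[F\mid S_1]$, as a function of $S_1$. The expected differences are the same, while the Poisson means are $r\varepsilon$ and $r\varepsilon/N$. Separating the terms with $d=1$, we get

$$\frac\gamma3\le r\varepsilon\sum_j|\mathbb E\,D_jF|^2+\frac{\operatorname{Var}F}N.$$

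Put $a(j)=|\mathbb E\,D_jF|/\theta$. Then $\langle a,a\rangle\ge\gamma/(4r\theta^2)$, and (10) gives

$$\langle a,a\rangle\gtrsim N/r\ge K,\qquad\theta\langle a,a\rangle\gtrsim\sqrt N/r\ge\sqrt K.$$

Since $\psi$ is nondecreasing, Lemma 7(a) gives $a(j)\le\min\{2/\theta,\ e^2A_v(j)\}$. By Lemma 3(a), $\langle a,1\rangle\lesssim K$.

Entries with $a(j)<\langle a,a\rangle/(2\langle a,1\rangle)$ contribute at most half of $\langle a,a\rangle$. The others satisfy $1\lesssim a(j)\le2k^3$, and fall into $O(\ell)$ dyadic classes. Let $J_v$ be a class with the largest contribution, and let $a^*$ be the minimum of $a$ on it. Then $(a^*)^2\|J_v\|\gtrsim\langle a,a\rangle$, $a^*\le2/\theta$, and $a^*\|J_v\|\lesssim K$. The lemma follows with $a_v=a^*/e^2$. □

### 4.4 Improving a Flat State

Set $h=k^{0.144}$, which exceeds $\sigma$ by a power of $k$. We first bound the large overlaps between light entries.

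**Lemma 9.** *Every $j\in Q$ satisfies $\langle H_j,\mathbf 1_{\{H_j>h\}}\rangle\le h$.*

*Proof.* Let $j$ attain the maximum $\Lambda$ of the left side, and suppose that $\Lambda>h$. The set $J=\{H_j>h\}$ has mass at most $\Lambda/h$, and $\Lambda\lesssim K$ by Lemma 3(a). Thus $u=(\sigma\ell/\Lambda)\mathbf 1_J$ is a gentle tilt, with $\langle H_j,u\rangle=\sigma\ell$. By the choice of $j$,

$$\langle u,Hu\rangle\le(\sigma\ell/\Lambda)^2\,\|J\|\,(\Lambda+h\|J\|)\le2\sigma^2\ell^2/h=o(\sigma).$$

Flatness and Lemma 1 give $\mu(j)\ge\alpha-\sigma-2$. By Lemma 3(b),

$$\rho(\mu^u(j)-\alpha)\ge\rho\,(\sigma\ell/3-\sigma-3)\ge\sigma/7.$$

This contradicts Lemma 4. □

**Lemma 10.** *No locally optimal state is flat.*

*Proof.* We continue to assume flatness, and first try to insert a single $v\in O'$. Write $a=a_v$ and $J=J_v$. By Lemma 8, the tilt $u=\frac h{a\|J\|}\mathbf 1_J$ is local, with $u\lesssim h/\sqrt K$ and $\langle u,u\rangle\lesssim h^2/K$. It is therefore gentle. Since $\langle A_v,u\rangle\ge h$ and $\operatorname{slack}(v)\lesssim\sigma$, Lemma 3(b) gives $\nu^u(v)\ge\alpha+h/4$. Lemma 4 forces $\langle u,Hu\rangle\gtrsim h$, that is,

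$$\langle\mathbf 1_J,H\mathbf 1_J\rangle\gtrsim a^2\|J\|^2/h.\tag{11}$$

By Lemma 9, entries of $H$ above $h$ contribute at most $h\|J\|$ to the left side. Entries below $1/k$ contribute at most $\|J\|^2/k$. Both contributions are smaller than the right side by a power of $k$.

Define $c_j(j')=H_j(j')/h$ if $1/k\le H_j(j')\le h$, and $c_j(j')=0$ otherwise. Then $0\le c_j\le1$, and (11) implies

$$\varepsilon\sum_{j\in J}\langle c_j,\mathbf 1_J\rangle\gtrsim a^2\|J\|^2/h^2\gtrsim k^{0.302}\|J\|.$$

In particular, the sum is at least $2k^{0.3}\|J\|$. Say that $j$ *serves* $v$ if $\langle c_j,\mathbf 1_{J_v}\rangle\ge k^{0.3}$. Each term $\langle c_j,\mathbf 1_J\rangle$ is at most $\|J\|$, so the entries serving $v$ have mass at least $k^{0.3}$.

This holds for every $v\in O'$. By averaging, some entry $j$ serves at least $|O'|k^{0.3}/m_Q\gtrsim k^{0.71}$ elements. Let $X$ consist of $\lceil k^{0.7}\rceil$ of them. We insert these together, using the tilt

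$$u=k^{-0.15}c_j .$$

By Lemma 3(a), $\langle H_j,1\rangle\lesssim K$. Hence the support of $u$ has mass $\lesssim kK$, so $u$ is local, and $\langle u,1\rangle\lesssim k^{-0.15}K/h$. The same lemma bounds $\mu^u-\mu$ on $Q$ by $O(k^{-0.15}\ell K)$. Therefore

$$\langle u,\mu^u-\mu\rangle\lesssim k^{-0.3}K^2/h=O(k^{0.736}).\tag{12}$$

For $v\in X$, consider

$$u_v=\frac h{a_v\langle c_j,\mathbf 1_{J_v}\rangle}\,c_j\mathbf 1_{J_v}.$$

Its scalar coefficient is $\lesssim k^{-0.156}$, so $u_v\le u$. Also $\langle u_v,u_v\rangle\lesssim h^2k^{-0.3}=k^{-0.012}$, so $u_v$ is gentle. Since $\langle A_v,u_v\rangle\ge h$, monotonicity and Lemma 3(b) give

$$\nu^u(v)\ge\nu^{u_v}(v)\ge\alpha+h/4.$$

The left side of (4) is thus at least $\rho|X|h/4\gtrsim k^{0.844}$. This contradicts (12). □

By Lemmas 2 and 10, each of the at most $w$ executions of step B fails with probability at most $e^{-w}$. This completes the proof of Theorem 2.
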